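\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[T1]{fontenc}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Prec}{P_{\mathrm{rec}}}
\newcommand{\Pman}{P_{\mathrm{man}}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\wmax}{w_{\max}}
\newcommand{\aout}{a_{\mathrm{out}}}
\newcommand{\tb}{\tilde b}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Recommendation versus Manipulation:\\ Stable Polarization on General Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare two kinds of social media in the opinion formation model of Auletta, Coppola and Ferraioli. The first ignores the network and shows each agent the available content closest to her opinion. The second knows the network and chooses each agent's content so as to maximize polarization, measured as the mean distance from the median opinion. Both act with the same strength $b$.

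We prove that on every undirected network the first can keep stable at least $1/20$ of the polarization that the second can, provided that the opinion grid is fine enough and $b$ is above a threshold. For unweighted networks of maximum degree $\Delta$ this threshold is $O(\sqrt{\Delta\log\Delta})$, and neither condition involves the number of agents. Both quantities are then determined, up to constant factors, by one explicit parameter of the network.

For weak social media we find the exact asymptotics. Suppose that $b$ exceeds twice the largest edge weight plus a discretization term, that $b$ is negligible with respect to the spectral gap, and that the grid step is negligible with respect to the pull of a recommendation. Then the manipulator gains a factor of at most $4+o(1)$, and the constant $4$ is best possible.
\end{abstract}

\section{Introduction}
A social media can affect public opinion on purpose, by choosing what each user sees in order to obtain a given outcome. It can also affect it as a side effect, by showing people what they already like in order to keep them engaged. The first kind of platform looks far more powerful. It can exploit the structure of the network, and it can treat differently two users who hold the same opinion. The second applies one fixed rule to everybody.

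Platforms of the second kind were studied by Candogan, Immorlica, Light and Anunrojwong~\cite{CILA} for continuous opinions, and by Auletta, Coppola and Ferraioli~\cite{ACF} for discrete ones. In both works agents average the opinions of their neighbours, as in the model of DeGroot~\cite{DeGroot}, and are also attracted by the content recommended to them. Both show that recommendations can produce a persistent disagreement, and both quantify this effect for networks made of two symmetric blocks. Auletta et al.\ explicitly set their platform apart from a manipulator, and ask how much it can influence opinions. They examine other networks by simulation, and leave open how this influence depends on the structure of the network.

In this work we address these questions for stable profiles on general undirected networks. How polarized can a society remain under plain recommendations? How much more could the platform obtain by manipulating content?

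\paragraph*{Our Contribution}
Let $\Prec$ be the largest polarization of a profile that is stable under the recommendation rule of~\cite{ACF}. Let $\Pman$ be the corresponding maximum when the platform may assign arbitrary content to every agent. We relate both to the parameter
\[
\mu=\max\Big\{\tfrac1n\, z^{\top} b(bI+\Lap)^{-1}z \;:\; z\in[-1,1]^n,\ \textstyle\sum_i z_i=0\Big\},
\]
where $n$ is the number of agents, $\Lap$ is the Laplacian of the network and $b$ is the strength of the social media. Let $\delta$ be the step of the opinion grid, and let $\beta=b/(b+\dmax)$, where $\dmax$ is the largest weighted degree.

Our main result (Theorem~\ref{thm:main}) is that
\[
\tfrac1{20}\min\{1,4\mu\}\;\le\;\Prec\;\le\;\Pman\;\le\;\min\{1,4\mu\}
\]
on every undirected network, if $\delta\le\beta^2/50$ and $b$ exceeds the Euclidean norm of each agent's weights by a factor of order $\sqrt{\log(2/\beta)}$. On an unweighted network of maximum degree $\Delta$, a strength of order $\sqrt{\Delta\log\Delta}$ is enough, so the platform may be a vanishing part of what an agent hears. In this range, knowledge of the network and the intent to polarize are worth only a constant factor. The polarization that we find is robust: it survives small perturbations of all opinions, under both synchronous and asynchronous updates.

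Our second result (Theorem~\ref{thm:weak}) needs only $b>2\wmax+3\delta(b+\dmax)$, where $\wmax$ is the largest edge weight. If moreover $\delta/\beta\to0$ and $b$ is negligible with respect to the spectral gap, it gives $\Prec=(1+o(1))\mu/2$. It follows that $\Pman\le(4+o(1))\Prec$ in this regime, and we show that $4$ cannot be improved.

The upper bounds are simple, and the work is in the lower bounds. The profile preferred by the manipulator need not be stable under plain recommendations. Minimizing the potential function of~\cite{ACF} does not help either, since the minimum is attained at a consensus. We look instead for \emph{saddle points} whose height we can control, using the Borsuk--Ulam theorem in one case and a discrete mountain pass argument in the other. Each agent's recommendation reinforces her own opinion, and this leaves enough slack to turn a saddle point into a stable profile.

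These results describe which stable profiles exist. They do not estimate the probability of reaching them from random initial opinions.

\paragraph*{Related Works}
The closest works are~\cite{CILA,ACF}. The former reduces a large and dense stochastic two-block model to a system of two agents. The latter analyzes the symmetric two-block model, building on the finite opinion games of Ferraioli, Goldberg and Ventre~\cite{FGV}. We are not aware of an earlier characterization of stable polarization in these models on general networks.

When content is fixed and opinions are continuous, the model is that of Friedkin and Johnsen~\cite{FJ}. Adversaries who maximize polarization or disagreement in that model were studied by Gaitonde, Kleinberg and Tardos~\cite{GKT} and by Chen and R\'acz~\cite{CR}, and our manipulator is of the same type. Chitra and Musco~\cite{CM} consider a platform that acts on the weights of the edges instead.

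Our stable profiles correspond to partitions of an auxiliary weighted graph in which every vertex has most of its weight on its own side. Stiebitz~\cite{Stiebitz} and Ban~\cite{Ban} prove that nontrivial partitions of this kind exist up to an additive slack. Their theorems do not control the sizes of the parts or the weight of the cut, which is what we need. Stable patterns also appear as ``pinning'' in threshold dynamics and in the Allen--Cahn equation on graphs, when diffusion is weak~\cite{vGGOB}.

We borrow the mountain pass principle from Ambrosetti and Rabinowitz~\cite{AR}. The use of odd families of functions to find further critical points comes from Lusternik--Schnirelmann theory; see~\cite{GG} for the Allen--Cahn equation on manifolds. Our rounding lemma adapts an argument of Harvey~\cite{Harvey}.

\section{The Model}
There are $n\ge2$ agents, placed on the vertices of an undirected graph without loops, with weights $w_{ij}=w_{ji}\ge0$. We write
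\[
d_i=\sum_j w_{ij},\qquad \dmax=\max_i d_i,\qquad \wmax=\max_{i,j}w_{ij},\qquad \nu=\max_i\Big(\sum_j w_{ij}^2\Big)^{1/2}.
\]
Opinions belong to $\Theta=\{-1,-1+\delta,\dots,1\}$, where $1/\delta\ge2$ is an integer. We also allow $\delta=0$, meaning $\Theta=[-1,1]$. The social media has strength $b>0$, and we set
\[
\beta=\frac{b}{b+\dmax},\qquad \theta=\frac{\delta}{\beta}.
\]
Thus $\theta$ compares the grid step with the pull of a recommendation.

Suppose that the current profile is $x\in\Theta^n$ and that agent $i$ is shown the content $r_i\in[-1,1]$. A \emph{best response} of $i$ is an opinion $y\in\Theta$ minimizing $b(y-r_i)^2+\sum_j w_{ij}(y-x_j)^2$. This cost is a parabola with vertex in $[-1,1]$, so $y\in\Theta$ is a best response if and only if
\begin{equation}\label{eq:br}
\Big|\,y-\frac{b r_i+\sum_j w_{ij}x_j}{b+d_i}\Big|\le\frac\delta2 .
\end{equation}
The profile $x$ is \emph{$r$-stable} if every $x_i$ is a best response.

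The recommendation rule of~\cite{ACF} is $s(y)=1$ for $y>\frac12$, $s(y)=-1$ for $y<-\frac12$, and $s(y)=0$ otherwise. A profile $x$ is \emph{stable} if it is $r$-stable for $r=(s(x_1),\dots,s(x_n))$. In a \emph{trajectory} $x^0,x^1,\dots$, at each step $t$ every agent $i$ in an arbitrary set moves to a best response to $x^t$ and $s(x_i^t)$. This covers both synchronous and asynchronous updates. The trajectory is \emph{fair} if every agent is selected infinitely often.

We use the normalized inner product $\ip uv=\frac1n\sum_i u_iv_i$, and denote by $\bar u=\ip u\one$ the mean of $u$. Let $Z=\{z\in[-1,1]^n:\bar z=0\}$. The \emph{polarization} of $x$ is its mean distance from the median:
\[
\pol(x)=\min_{m\in\mathbb R}\frac1n\sum_i|x_i-m|=\max_{z\in Z}\ip zx .
\]
The maximum is attained by putting $+1$ on the $\lfloor n/2\rfloor$ largest opinions and $-1$ on the $\lfloor n/2\rfloor$ smallest. So, for even $n$, $2\pol(x)$ is the largest gap between the average opinions of two blocks of equal size. The experiments of~\cite{ACF} test consensus by comparing block averages in a similar way. Note that $\pol$ is a seminorm, that it vanishes on constant vectors, and that $\pol(x)\le\|x\|_\infty$.

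\begin{definition}
$\Prec$ is the maximum of $\pol(x)$ over stable profiles $x$. $\Pman$ is the maximum of $\pol(x)$ over all $r\in[-1,1]^n$ and all $r$-stable profiles $x$.
\end{definition}

Clearly $\Prec\le\Pman$. In fact $\Pman$ bounds the stable polarization under every recommendation rule with content in $[-1,1]$.

Let $\Lap$ be the Laplacian of the network and $\lambda_2$ its second smallest eigenvalue. We define
\[
A=I+\Lap/b,\qquad K=A^{-1},\qquad q(u)=\ip u{Ku},\qquad \mu=\max_{z\in Z}q(z),\qquad \gamma=\frac b{b+\lambda_2},
\]
and $\Pi=\min\{1,4\mu\}$.

\section{General Networks}
\subsection{Preliminary Results}
We first collect the properties of $K$ that we need.

\begin{lemma}\label{lem:K}
The matrix $K$ is symmetric and has nonnegative entries. Its eigenvalues lie in $(0,1]$, and $K\one=\one$. Moreover $\beta/3\le\mu\le\gamma$ and, for every $i$,
\[
K_{ii}\ge\beta,\qquad \Big(\sum_{j\ne i}K_{ij}^2\Big)^{1/2}\le\frac\nu b\,K_{ii}.
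\]
\end{lemma}
\begin{proof}
Write $\Lap=D-W$, with $D$ the diagonal matrix of degrees. The series
\[
K=b\sum_{k\ge0}\big((bI+D)^{-1}W\big)^k(bI+D)^{-1}
\]
shows that $K$ is nonnegative. The matrix $\Lap$ is symmetric, has eigenvalues in $[0,2\dmax]$, and satisfies $\Lap\one=0$. Hence $K$ is symmetric, has eigenvalues in $[\beta/2,1]$, and satisfies $K\one=\one$. Its largest eigenvalue on vectors of mean zero is $\gamma$, so $\mu\le\gamma$. Some $z\in Z$ has $\ip zz\ge2/3$, so $\mu\ge\beta/3$.

Consider the $i$-th column of the identity $(bI+\Lap)K=bI$. Its $i$-th entry gives $(b+d_i)K_{ii}\ge b$. The other entries say that $(bI+\Lap')(K_{ji})_{j\ne i}=K_{ii}(w_{ji})_{j\ne i}$, where $\Lap'$ is $\Lap$ without row and column $i$. Since $\Lap'$ is positive semidefinite, the last bound follows.
\end{proof}

In particular $K$ preserves means, and $q(u)=\bar u^2+q(u-\bar u\one)$. The next lemma relates $q$ to polarization.

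\begin{lemma}\label{lem:pol}
For every $u\in\mathbb R^n$ and every $\sigma\in\{-1,1\}^n$,
\begin{align}
\pol(Ku)&\le\sqrt{\mu\,q(u-\bar u\one)}\le\mu\|u-\bar u\one\|_\infty\le2\mu\|u\|_\infty,\label{eq:up}\\
\pol(K\sigma)&\ge\frac{q(\sigma)-\bar\sigma^2}{1+|\bar\sigma|}.\label{eq:low}
\end{align}
\end{lemma}
\begin{proof}
Let $v=u-\bar u\one$. For $z\in Z$, the Cauchy--Schwarz inequality gives $\ip z{Ku}=\ip z{Kv}\le\sqrt{q(z)q(v)}$. By scaling, $q(v)\le\mu\|v\|_\infty^2$. This proves \eqref{eq:up}. For \eqref{eq:low}, take $z=(\sigma-\bar\sigma\one)/(1+|\bar\sigma|)\in Z$.
\end{proof}

This already bounds the power of a manipulator.

\begin{lemma}\label{lem:man}
If $x$ is $r$-stable, then $x=K(r+e)$ with $\|e\|_\infty\le\theta/2$, and hence $\pol(Ke)\le\theta\mu$. Consequently $\Pman\le\min\{1,(2+\theta)\mu\}$.
\end{lemma}
\begin{proof}
Multiplying \eqref{eq:br} by $(b+d_i)/b\le1/\beta$ gives $|(Ax)_i-r_i|\le\theta/2$. The rest follows from \eqref{eq:up}.
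\end{proof}

Our lower bounds use only the contents $0$ and $1$. We encode them by a sign vector $\sigma$, through $r=(\one+\sigma)/2$. Two sign vectors are \emph{adjacent} if they differ in one coordinate. Both proofs start from a path between the two unanimous vectors along which $q$ stays large.

\begin{lemma}\label{lem:path}
There is a path of adjacent sign vectors from $-\one$ to $\one$ on which $q\ge\mu/(1+\mu)\ge\Pi/5$.
\end{lemma}
\begin{proof}
Let $z\in Z$ satisfy $q(z)=\mu$. Starting from $-\one$, switch the coordinates to $+1$ in nonincreasing order of $(Kz)_i$. Let $\sigma$ be a vector on this path, and let $m=\bar\sigma$. Then $\sigma$ maximizes $\ip u{Kz}$ among all $u\in[-1,1]^n$ of mean $m$. Comparing with $u=m\one+(1-|m|)z$, we get $\ip\sigma{Kz}\ge(1-|m|)\mu$.

For the inner product $\ip{\cdot}{K\cdot}$, the vectors $\one$ and $z$ are orthogonal and have squared norms $1$ and $\mu$. By Bessel's inequality,
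\[
q(\sigma)\ge m^2+\frac{\ip\sigma{Kz}^2}{\mu}\ge m^2+(1-|m|)^2\mu\ge\frac\mu{1+\mu}.
\]
The last quantity is at least $4\mu/5$ if $\mu\le\frac14$, and at least $\frac15$ otherwise.
\end{proof}

\subsection{Polarization Characterization}
We look for a sign vector with $\sigma=\sign(K\sigma)$. For such a vector, $q(\sigma)$ is the mean of $|(K\sigma)_i|$. If $q(\sigma)$ is too small, all opinions are close to each other. If it is too close to $1$, the agents may be almost unanimous. So we need a solution for which $q$ lies in an intermediate range. We first find a fractional one.

Let $H$ be the matrix $K$ with its diagonal replaced by zeros, let $\kappa=\frac1n\sum_iK_{ii}$, and let
\[
F(u)=\kappa+\ip u{Hu},\qquad u\in[-1,1]^n .
\]
The function $F$ is even, is affine in each coordinate, and equals $q$ on sign vectors. Hence $F\le1$. We call $u\in[-1,1]^n$ \emph{critical} if $u_i=\sign((Hu)_i)$ whenever $(Hu)_i\ne0$.

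\begin{lemma}\label{lem:critical}
If $\kappa\le\frac23$, there is a critical point $u$ with $\Pi/5\le F(u)\le\frac23$.
\end{lemma}
\begin{proof}
Suppose not. Let $X=\{F\ge\frac23\}$ and $Y=\{F\ge\Pi/5\}$, as subsets of $[-1,1]^n$. The origin is critical and $F(0)=\kappa\le\frac23$. Therefore $F(0)<\Pi/5$, and $0\notin X$.

\emph{Step 1: an odd continuous map from $Y$ to $X$.} Let $T(u)$ be $u+Hu$ with each coordinate truncated to $[-1,1]$. The map $T$ is continuous and odd. Its fixed points are the critical points, which include $\pm\one$.

Put $v=T(u)-u$. Then $v_i(Hu)_i\ge v_i^2$ for every $i$. Also $\ip v{Hv}\ge-\ip vv$, because $K$ is positive definite and $K_{ii}\le1$. So
\[
F(T(u))=F(u)+2\ip v{Hu}+\ip v{Hv}\ge F(u)+\ip vv .
\]
The compact set $\{\Pi/5\le F\le\frac23\}$ contains no fixed point, so $\ip vv$ is bounded away from zero on it. Hence some iterate $S$ of $T$ maps $Y$ into $X$.

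\emph{Step 2: a path in $X$.} Join by segments the consecutive vectors of Lemma~\ref{lem:path}. Since $F$ is affine on each segment, this path lies in $Y$. Applying $S$, we obtain a continuous path $p\colon[0,1]\to X$ with $p(0)=-\one$ and $p(1)=\one$.

\emph{Step 3: spheres of every dimension.} Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. Since $H$ is nonnegative, the rearrangement inequality gives $F(u\vee v)+F(u\wedge v)\ge F(u)+F(v)$. As $F\le1$, both terms on the left are at least $\frac13$ when $u,v\in X$. Thus
\begin{equation}\label{eq:lattice}
u,v\in X\quad\Longrightarrow\quad u\vee v\in Y\ \text{ and }\ u\wedge v\in Y .
\end{equation}
We claim that for every $k$ there is an odd continuous map $f$ from the sphere $\mathbb S^k$ to $X$. For $k=0$, send the two points to $\pm\one$. Given $f$ on $\mathbb S^k$, write the points of $\mathbb S^{k+1}$ as $(\sqrt{1-t^2}\,y,t)$, with $y\in\mathbb S^k$ and $t\in[-1,1]$, and define
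\[
g\big(\sqrt{1-t^2}\,y,\,t\big)=
\begin{cases}
f(y)\vee p(t)&\text{if }t\ge0,\\
f(y)\wedge(-p(-t))&\text{if }t\le0.
\end{cases}
\]
Both expressions equal $f(y)$ at $t=0$. They tend to $\pm\one$ as $t\to\pm1$, uniformly in $y$. So $g$ is well defined and continuous. It is odd, and by \eqref{eq:lattice} it takes values in $Y$. The map $S\circ g$ proves the claim for $k+1$.

By the Borsuk--Ulam theorem~\cite{Matousek}, every odd continuous map $\mathbb S^n\to\mathbb R^n$ has a zero. Since $0\notin X$, the claim for $k=n$ is a contradiction.
\end{proof}

To pass to a sign vector we use the following lemma, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:round}
Let $R\ge2$, and let $B$ be a real matrix with $k$ columns. Suppose that every row and every column has $\ell_1$-norm at most $R$, and that every row has $\ell_2$-norm at most $1/(1000\sqrt{\ln R})$. Then for every $u\in[-1,1]^k$ there is $\sigma\in\{-1,1\}^k$ such that $\|B(\sigma-u)\|_\infty\le\frac1{20}$, and $\sigma_j=u_j$ whenever $|u_j|=1$.
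\end{lemma}

The diagonal of $K$, which we left out of $H$, now absorbs the rounding error.

\begin{lemma}\label{lem:pure}
If $b\ge1000\,\nu\sqrt{\ln(2/\beta)}$, there is $\sigma\in\{-1,1\}^n$ with
\[
\sigma_i(K\sigma)_i\ge0.95\,\beta\ \text{ for all } i,\qquad |\bar\sigma|\le0.7,\qquad \pol(K\sigma)\ge0.12\,\Pi .
\]
\end{lemma}
\begin{proof}
Let $B_{ij}=H_{ij}/K_{ii}$. By Lemma~\ref{lem:K}, the rows and columns of $B$ have $\ell_1$-norm at most $1/\beta$, and the rows have $\ell_2$-norm at most $\nu/b$. We use Lemma~\ref{lem:round} with $R=2/\beta$.

Suppose first that $\kappa\le\frac23$. Let $u$ be given by Lemma~\ref{lem:critical}, and let $\sigma$ be its rounding. Since $u$ is critical, $\sigma_i(Hu)_i=u_i(Hu)_i=|(Hu)_i|$. Therefore
\begin{equation}\label{eq:margin}
\sigma_i(K\sigma)_i=K_{ii}+|(Hu)_i|+\xi_i,\qquad |\xi_i|\le K_{ii}/20 .
\end{equation}
This gives the first property. The mean of $K_{ii}+|(Hu)_i|$ is $F(u)$. So $c=q(\sigma)$ lies between $0.95F(u)$ and $1.05F(u)$, and hence $0.19\,\Pi\le c\le0.7$. Next,
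\[
|\bar\sigma|=|\overline{K\sigma}|\le\frac1n\sum_i|(K\sigma)_i|=c\le0.7 .
\]
By \eqref{eq:low}, $\pol(K\sigma)\ge\psi(c)$, where $\psi(c)=c(1-c)/(1+c)$. The function $\psi$ is concave on $[0,1]$, with $\psi(0)=0$, $\psi(0.19)>0.12$ and $\psi(0.7)>0.12$. Hence $\psi\ge0.12\,\Pi$ on $[0.19\,\Pi,0.7]$.

Suppose now that $\kappa>\frac23$. Group the agents in pairs, leaving one alone if $n$ is odd, and replace the two columns of $B$ in each pair by their difference. Since $B$ is nonnegative, the norms of the rows do not increase. The columns have $\ell_1$-norm at most $2/\beta$. Rounding the zero vector for this matrix yields a sign vector $\sigma$ that takes opposite values in each pair and has $\|B\sigma\|_\infty\le\frac1{20}$. Then $|\bar\sigma|\le\frac13$, and \eqref{eq:margin} holds with $u=0$. So $q(\sigma)\ge0.95\kappa>0.63$, and \eqref{eq:low} gives $\pol(K\sigma)>0.38$.
\end{proof}

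We can now prove the characterization.

\begin{theorem}\label{thm:main}
For every undirected network, if $b\ge1000\,\nu\sqrt{\ln(2/\beta)}$ and $\delta\le\beta^2/50$, then
\[
\tfrac1{20}\min\{1,4\mu\}\le\Prec\le\Pman\le\min\{1,4\mu\}.
\]
Moreover, there is $x^*\in[0,1]^n$ such that the set $U=\{x\in\Theta^n:\|x-x^*\|_\infty\le\beta/3\}$ contains a stable profile, and every fair trajectory that starts in $U$ has the following properties:
\begin{enumerate}
\item it remains in $U$, and no agent's recommendation ever changes;
\item each of the contents $0$ and $1$ is shown to at least $15\%$ of the agents;
\item $\liminf_{t\to\infty}\pol(x^t)\ge\frac1{20}\min\{1,4\mu\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:man}. Let $\sigma$ be given by Lemma~\ref{lem:pure}, and put $r=(\one+\sigma)/2$ and $x^*=Kr=(\one+K\sigma)/2$. Then $\pol(x^*)\ge0.06\,\Pi$.

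We have $x_i^*\ge0$ and $\sigma_i(x_i^*-\frac12)\ge0.475\,\beta>\beta/3$. So $s(x_i)=r_i$ for every $x\in U$ and every $i$. Since $x_i^*=(br_i+\sum_jw_{ij}x_j^*)/(b+d_i)$, by \eqref{eq:br} every best response $y$ of agent $i$ at a profile $x\in U$ satisfies
\begin{equation}\label{eq:contract}
|y-x_i^*|\le(1-\beta)\|x-x^*\|_\infty+\delta/2\le\beta/3 .
\end{equation}
This proves the first property. The second follows from $|\bar\sigma|\le0.7$.

Let $\rho=\limsup_t\|x^t-x^*\|_\infty$. Every agent updates infinitely often, so \eqref{eq:contract} gives $\rho\le(1-\beta)\rho+\delta/2$. Thus $\rho\le\delta/(2\beta)\le\beta/100$. By Lemma~\ref{lem:K}, $\beta\le\min\{1,3\mu\}\le\Pi$. Hence $\liminf_t\pol(x^t)\ge0.06\,\Pi-0.01\,\Pi$, which is the third property.

Finally, $U$ is compact, and it is nonempty because $\delta/2\le\beta/3$. Let $x$ minimize
\[
b\sum_i(x_i-r_i)^2+\sum_{i<j}w_{ij}(x_i-x_j)^2
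\]
on $U$. If some agent were not playing a best response, moving her to one would decrease this function without leaving $U$. So $x$ is stable. The third property, applied to the constant trajectory at $x$, gives $\Prec\ge\Pi/20$.
\end{proof}

On an unweighted network of maximum degree $\Delta\ge2$ we have $\nu=\sqrt\Delta$. The condition on $b$ then holds as soon as $b\ge C\sqrt{\Delta\log\Delta}$, for an absolute constant $C$. We have not tried to optimize constants.

The parameter $\mu$ can be estimated in polynomial time. Indeed, the maximum of $q(u-\bar u\one)$ over $[-1,1]^n$ lies between $\mu$ and $4\mu$, and semidefinite programming approximates the maximum of a positive semidefinite form on the cube within a factor $\pi/2$~\cite{Nesterov}.

The next corollary shows that the relative media influence $\tb$, introduced in~\cite{ACF} for symmetric blocks, gives a lower bound without any symmetry.

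\begin{corollary}\label{cor:blocks}
Split the agents into two blocks $L$ and $R$ of equal size. Let $\aout=\frac2n\sum_{i\in L,j\in R}w_{ij}>0$ and $\tb=b/\aout$. Then $\mu\ge\tb/(\tb+2)$, with equality if $\lambda_2=2\aout$. In particular, under the hypotheses of Theorem~\ref{thm:main}, $\tb\ge\frac23$ implies $\Prec\ge\frac1{20}$.
\end{corollary}
\begin{proof}
Let $z$ be $-1$ on $L$ and $1$ on $R$. By Cauchy--Schwarz, $1=\ip zz^2\le q(z)\ip z{Az}=q(z)(1+2/\tb)$. The case of equality follows from $\mu\le\gamma$.
\end{proof}

The two camps of the resulting stable profile need not be $L$ and $R$. The following remarks show that none of our three assumptions can simply be dropped.

\begin{remark}[Strength]\label{rem:strength}
Take the complete graph with unit weights, $n$ odd, $b<1$ and $\delta=0$. A stable profile satisfies $x_i=(br_i+k)/(b+n)$, where $r_i=s(x_i)$ and $k=\sum_jr_j$ is an integer. If the contents $0$ and $1$ both occur, then $|2k-n|\le b$, which is impossible. The same holds for $0$ and $-1$, while $1$ and $-1$ can both occur only if $b>n$. So $\Prec=0<\Pman$.
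\end{remark}

\begin{remark}[Discretization]
Take the symmetric two-block model of~\cite{ACF} on the complete graph, with one weight inside the blocks and another between them, and with homophily ratio $h\ge4/\delta$. By \eqref{eq:br}, the profile equal to $-1$ on one block and to $1$ on the other is stable for every $b$. So $\Prec=1$, while $\mu=\tb/(\tb+2)$ can be arbitrarily small. For fixed $h$ and $\tb$, the hypothesis on $b$ holds once $n$ is large.
\end{remark}

\begin{remark}[Reciprocity]
Arrange $2m$ groups of $d$ agents in a directed cycle, and let every agent give weight $1$ to each member of the previous group. Let $\delta=0$ and $\beta=b/(b+d)<\frac16$. In a stable profile, every opinion is within $2\beta$ of the mean $a$ of the previous group.

If $a>\frac12+2\beta$, the next group is shown $1$ and has mean at least $a$. Going around the cycle, the profile is a consensus. The same happens if $a<-\frac12-2\beta$ or $|a|\le\frac12-2\beta$. In the remaining case all opinions are within $4\beta$ of $\frac12$, or all are within $4\beta$ of $-\frac12$. So $\Prec\le4\beta$.

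On the other hand, showing $1$ to $m$ consecutive groups and $-1$ to the others gives $\Pman\to1$ as $m\to\infty$. Here $\beta$ can be arbitrarily small, and the hypothesis on $b$ holds once $d$ is large.
\end{remark}

\section{Weak Social Media}
In this section we allow a weaker social media and a coarser grid. We assume only that
\begin{equation}\label{eq:hyp}
b>2\wmax+3\delta(b+\dmax).
\end{equation}
This implies $\theta<\frac13$ and $\beta\ge1/n$. Lemma~\ref{lem:round} is no longer available, so we work directly with sign vectors and discrete opinions.

\subsection{Preliminary Results}
The map $y=2x-\one$ sends the opinions in $\Theta\cap[0,1]$ to the symmetric set $\Lambda=\{-1,-1+2\delta,\dots,1\}$, which is $[-1,1]$ if $\delta=0$. For a sign vector $\sigma$, let
\[
J_\sigma(y)=2\ip\sigma y-\ip y{Ay},\qquad Q(\sigma)=\max_{y\in\Lambda^n}J_\sigma(y),
\]
and fix a maximizer $y(\sigma)$. Optimality in each coordinate shows that $y=y(\sigma)$ satisfies
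\begin{equation}\label{eq:coord}
\Big|\,y_j-\frac{b\sigma_j+\sum_iw_{ji}y_i}{b+d_j}\Big|\le\delta\qquad\text{for all }j.
\end{equation}
By \eqref{eq:br}, the profile $(\one+y)/2$ is $r$-stable for $r=(\one+\sigma)/2$.

We say that agent $j$ is \emph{misplaced} in $\sigma$ if $\sigma_jy_j(\sigma)\le0$, and that $\sigma$ is \emph{consistent} if no agent is misplaced. If $\sigma$ is consistent, then $(\one+y(\sigma))/2$ is stable. Let $\varepsilon=\delta^2/\beta=\theta^2\beta$.

\begin{lemma}\label{lem:Q}
For every sign vector $\sigma$ we have $q(\sigma)-\varepsilon\le Q(\sigma)\le q(\sigma)$, and $v=y(\sigma)-K\sigma$ satisfies $\ip vv\le\varepsilon$. The vectors $\pm\one$ are consistent.
\end{lemma}
\begin{proof}
We have $J_\sigma(y)=q(\sigma)-\ip{y-K\sigma}{A(y-K\sigma)}$. Round the coordinates of $K\sigma$ independently and without bias to neighbouring points of $\Lambda$. Each variance is at most $\delta^2$, and $A_{ii}\le1/\beta$. So the subtracted term has expectation at most $\varepsilon$. Hence $\ip vv\le\ip v{Av}\le\varepsilon$, and the bounds on $Q$ follow. The same identity gives $y(\pm\one)=\pm\one$.
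\end{proof}

Because of rounding, changing one recommendation may move many agents. The next lemma shows that, apart from one grid step per agent, the total movement is bounded. Its proof is an exchange argument of a kind that is standard in discrete convex analysis~\cite{Murota}.

\begin{lemma}\label{lem:sens}
If $\sigma$ and $\sigma'$ are adjacent, then for every $j$
\[
\Big|\sum_iw_{ji}\big(y_i(\sigma')-y_i(\sigma)\big)\Big|\le2\wmax+2\delta d_j .
\]
\end{lemma}
\begin{proof}
Let $y=y(\sigma)$ and $y'=y(\sigma')$. Let $\chi$ be the indicator vector of $S=\{i:y'_i>y_i\}$, and let $g=y'-y-2\delta\chi$. Then $g\ge0$ on $S$ and $g\le0$ outside $S$.

If $\delta>0$, both $y+2\delta\chi$ and $y'-2\delta\chi$ belong to $\Lambda^n$. Adding the inequalities $J_\sigma(y+2\delta\chi)\le J_\sigma(y)$ and $J_{\sigma'}(y'-2\delta\chi)\le J_{\sigma'}(y')$, we obtain
\[
\chi^\top Ag\le\chi^\top(\sigma'-\sigma)\le2 .
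\]
If $\delta=0$, the same holds because $Ag=\sigma'-\sigma$.

Moreover $\chi^\top\Lap g=\sum_{i\in S,\,k\notin S}w_{ik}(g_i-g_k)\ge0$. Hence $\sum_{i\in S}g_i\le2$, and
\[
\sum_iw_{ji}(y'_i-y_i)\le\sum_{i\in S}w_{ji}(g_i+2\delta)\le2\wmax+2\delta d_j.
\]
Exchanging $\sigma$ and $\sigma'$ gives the other direction.
\end{proof}

Denote by $\sigma^j$ the vector $\sigma$ with coordinate $j$ flipped. Flipping a misplaced agent increases $Q$, even if another agent is flipped first.

\begin{lemma}\label{lem:gain}
Assume \eqref{eq:hyp}, and let $j$ be misplaced in $\sigma$. Let $\tau$ be equal or adjacent to $\sigma$, with $\tau_j=\sigma_j$. Then $Q(\tau^j)>Q(\tau)$.
\end{lemma}
\begin{proof}
By symmetry, let $\sigma_j=-1$, so that $y_j(\sigma)\ge0$. By \eqref{eq:coord}, $\sum_iw_{ji}y_i(\sigma)\ge b-\delta(b+d_j)$. Lemma~\ref{lem:sens} and \eqref{eq:hyp} then show that $a=\sum_iw_{ji}y_i(\tau)$ is positive.

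Keep all coordinates of $y(\tau)$ fixed except the $j$-th, which we call $t$. The terms of $nb\,J_\tau$ that involve $t$ are $2(a-b)t-(b+d_j)t^2$. For $J_{\tau^j}$, the coefficient $a-b$ becomes $a+b$ and nothing else changes. So it suffices to show that $G(a+b)>G(a-b)$, where
\[
G(c)=\max_{t\in\Lambda}\big(2ct-(b+d_j)t^2\big).
\]
The function $G$ is even, and $|a-b|<a+b$. Let $t\ge0$ attain $G(|a-b|)$. If $t>0$, the same $t$ gives the strict inequality. If $t=0$, then $G(a-b)=0$, while $G(a+b)>0$. For $\delta=0$ the latter is clear. For $\delta>0$, take $t=2\delta\in\Lambda$ and use $\delta(b+d_j)<b$.
\end{proof}

The following discrete mountain pass lemma is the key step.

\begin{lemma}\label{lem:pass}
Assume \eqref{eq:hyp}. There is a consistent $\sigma$ with $\frac\mu{1+\mu}-\varepsilon\le q(\sigma)\le\mu+\frac3n+\varepsilon$.
\end{lemma}
\begin{proof}
From any sign vector, repeatedly flip the misplaced agent of smallest index. By Lemma~\ref{lem:gain}, $Q$ increases at every step, so this \emph{ascent} ends at a consistent vector. Colour the starting vector red if the final vector has nonnegative mean, and blue otherwise.

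Call an ordered pair $(\sigma,\tau)$ of adjacent vectors \emph{mixed} if their colours differ and $Q(\sigma)\le Q(\tau)$. Since $-\one$ is blue and $\one$ is red, the path of Lemma~\ref{lem:path} contains a mixed pair. Among all mixed pairs, choose one for which $(Q(\sigma),Q(\tau))$ is lexicographically largest. By Lemmas~\ref{lem:path} and~\ref{lem:Q}, $q(\sigma)\ge Q(\sigma)\ge\mu/(1+\mu)-\varepsilon$.

We claim that $\sigma$ is consistent. Otherwise, let $\sigma^j$ be the next vector in its ascent. It has the colour of $\sigma$. So $\sigma^j\ne\tau$, and thus $\tau_j=\sigma_j$. By Lemma~\ref{lem:gain},
\[
Q(\sigma^j)>Q(\sigma),\qquad Q(\tau^j)>Q(\tau)\ge Q(\sigma).
\]
The vector $\tau^j$ is adjacent to both $\sigma^j$ and $\tau$, which have different colours. So it forms a mixed pair, in some order, with one of them. In both cases this pair is lexicographically larger than the chosen one, a contradiction.

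Consider now the sequence formed by $\sigma$ followed by the ascent from $\tau$. Along it, $Q\ge Q(\sigma)$. Its endpoints are consistent and have different colours, so one has nonnegative mean and the other has negative mean. The mean changes by $2/n$ at each step, so the sequence contains a vector $u$ with $|\bar u|\le1/n$. Therefore
\[
q(\sigma)-\varepsilon\le Q(\sigma)\le q(u)\le\frac1{n^2}+\Big(1+\frac1n\Big)^2\mu\le\mu+\frac3n.\qedhere
\]
\end{proof}

\subsection{Asymptotic Characterization}

\begin{theorem}\label{thm:weak}
There is an absolute constant $C$ such that, for every undirected network, if $b>2\wmax+3\delta(b+\dmax)$, then
\[
\frac{1-\mu}{(1+\mu)^2}-C\Big(\theta+\frac1n\Big)\;\le\;\frac{\Prec}{\mu/2}\;\le\;1+C\big(\theta+\sqrt\gamma\big).
\]
\end{theorem}
\begin{proof}
All constants hidden in $O(\cdot)$ are absolute.

\emph{Lower bound.} Let $\zeta=\theta+1/n$. We may assume that $1-\mu\ge C\zeta$, since otherwise there is nothing to prove. Let $\sigma$ be given by Lemma~\ref{lem:pass}, and put $y=y(\sigma)$ and $c=q(\sigma)$. We have $\sqrt\varepsilon\le\theta$, and $\varepsilon\le3\theta^2\mu$ by Lemma~\ref{lem:K}. So
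\[
\mu\Big(\frac1{1+\mu}-O(\zeta)\Big)\le c\le\mu+O(\zeta).
\]
Consistency gives $|\bar y|\le\ip\sigma y$. Applying Lemma~\ref{lem:Q} twice,
\[
|\bar\sigma|\le|\bar y|+\sqrt\varepsilon\le\ip\sigma y+\sqrt\varepsilon\le c+2\sqrt\varepsilon\le\mu+O(\zeta).
\]
It follows that
\[
c-\bar\sigma^2\ge c\,(1-c-4\sqrt\varepsilon)-4\varepsilon\ge\mu\Big(\frac{1-\mu}{1+\mu}-O(\zeta)\Big).
\]
By \eqref{eq:low}, $\pol(K\sigma)\ge\mu\big(\frac{1-\mu}{(1+\mu)^2}-O(\zeta)\big)$. The profile $x=(\one+y)/2$ is stable, and Lemma~\ref{lem:man} gives $\pol(x)\ge\frac12\pol(K\sigma)-\theta\mu$, as required.

\emph{Upper bound.} Let $x$ be stable. By Lemma~\ref{lem:man}, $\pol(x)\le3\mu$. Since $\mu\le\gamma\le\sqrt\gamma$, this proves the claim for large $C$ unless $9\mu+\theta\le\frac18$, which we now assume. Let $m$ be a median of $x$. By symmetry, let $m\ge0$.

Let $r^+$ and $r^-$ be the indicator vectors of the agents who are shown $1$ and $-1$. By Lemma~\ref{lem:man}, $x=K(r^+-r^-+e)$ with $\|e\|_\infty\le\theta/2$, and
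\begin{equation}\label{eq:split}
\pol(x)\le\pol(Kr^+)+\pol(Kr^-)+\theta\mu .
\end{equation}
We use two facts. First, by Markov's inequality, at most a fraction $3\mu/a$ of the opinions is at distance at least $a$ from $m$. Second, if $u\in\{0,1\}^n$ is constant outside a fraction $\alpha$ of the agents, then $q(u-\bar u\one)\le\gamma\alpha$, and so $\pol(Ku)\le\sqrt{\mu\gamma\alpha}$ by \eqref{eq:up}.

These facts give $\overline{r^-}\le6\mu$ and $\pol(Kr^-)\le\mu\sqrt{6\gamma}$. If $|m-\frac12|\ge\frac14$, they also give $\pol(Kr^+)\le\mu\sqrt{12\gamma}$, and we are done by \eqref{eq:split}.

Suppose then that $|m-\frac12|<\frac14$. Since $\overline{r^+}=\bar x+\overline{r^-}-\bar e$ and $|\bar x-m|\le3\mu$, we have $|\overline{r^+}-m|\le9\mu+\theta\le\frac18$. So $\overline{r^+}\in[\frac18,\frac78]$, and at least one eighth of the opinions lie on each side of $\frac12$. By the first fact, $|m-\frac12|\le24\mu$. Hence $|\overline{r^+}-\frac12|\le33\mu+\theta$, and \eqref{eq:up} gives $\pol(Kr^+)\le\mu(\frac12+33\mu+\theta)$. The claim follows from \eqref{eq:split}.
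\end{proof}

The lower bound of Theorem~\ref{thm:weak} already gives $\Pman=O(\Prec)$ when $\mu$ is bounded away from $1$ and $\theta+1/n$ is small enough. For weak social media it gives the best constant.

\begin{corollary}\label{cor:weak}
Along any sequence of instances that satisfy \eqref{eq:hyp}, with $\delta/\beta\to0$ and $b/\lambda_2\to0$,
\[
\Prec=(1+o(1))\,\mu/2\qquad\text{and}\qquad\Pman\le(4+o(1))\,\Prec .
\]
For some such sequence, $\Pman/\Prec\to4$.
\end{corollary}
\begin{proof}
We have $1/n\le\beta\le3\mu\le3\gamma\to0$. So the two estimates follow from Theorem~\ref{thm:weak} and Lemma~\ref{lem:man}.

For the last claim, let $\delta=0$ and $b=3$. Let $S$ be a set of $\lfloor n^{3/4}\rfloor$ agents, and let $\alpha=|S|/n$. In the complete graph, give weight $n^{-1/2}$ to the edges that meet $S$, and weight $1$ to the others. The vectors of mean zero that are constant outside $S$ form an eigenspace of $K$, with eigenvalue $\gamma=3/(3+\sqrt n)$. On the vectors of mean zero that vanish on $S$, the eigenvalue is $O(1/n)=o(\gamma\alpha)$.

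Projecting $z\in Z$ on the first space replaces its values outside $S$ by their mean, whose absolute value is at most $\alpha/(1-\alpha)$. Hence
\[
\mu\le\frac{\gamma\alpha}{1-\alpha}+O(1/n)=(1+o(1))\gamma\alpha .
\]
Now let $r$ be $1$ on $S$ and $-1$ elsewhere. The $r$-stable profile $Kr$ takes two values at distance $2\gamma$. So $\Pman\ge2\gamma\alpha\ge(4-o(1))\Prec$.
\end{proof}

\begin{remark}
For $\delta=0$, consider a manipulator restricted to content $r\in[0,1]^n$ with mean $\frac12$. By \eqref{eq:up} and the definition of $\mu$, its optimum is exactly $\mu/2$. Thus, in the regime of Corollary~\ref{cor:weak}, plain recommendations asymptotically match the best manipulator who gives equal total exposure to the contents $0$ and $1$.
\end{remark}

\section{Conclusions}
On undirected networks, if the opinion grid is fine enough and the social media is not too weak, the largest stable polarization is governed by the parameter $\mu$. Under these conditions a rule that only follows the users' tastes can sustain a constant fraction of what any content manipulator of the same strength can. A worst-case guarantee for this rule is therefore, up to a constant, a guarantee against all such manipulators.

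Some questions remain open. We do not know whether the condition on $b$ in Theorem~\ref{thm:main} is needed when $\mu$ is close to $1$, since Remark~\ref{rem:strength} only rules out $b<\wmax$. We also do not know whether $\delta=O(\beta)$ suffices in that theorem. Our proof of it uses the fact that the threshold $\frac12$ lies halfway between two contents, and other thresholds would need a different argument. Finally, it would be interesting to find the networks on which a polarization of order $\mu$ is reached from natural random initial opinions.

\appendix
\section{Missing Proof of Lemma~\ref{lem:round}}\label{app}
We use the Lov\'asz Local Lemma in the following form~\cite{AS}. Consider finitely many events $E$, each determined by a set $S_E$ of independent random variables. Suppose that there are numbers $p_E\in(0,1)$ such that $\Pr(E)\le p_E\prod(1-p_{E'})$, where the product is over the events $E'\ne E$ with $S_{E'}\cap S_E\ne\emptyset$. Then, with positive probability, none of the events occurs. As in~\cite{Harvey}, we group the entries of each row by magnitude.

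\begin{proof}[Proof of Lemma~\ref{lem:round}]
Choose the $\sigma_j\in\{-1,1\}$ independently, with mean $u_j$. Then $\sigma_j=u_j$ whenever $|u_j|=1$. For $\ell\ge0$ let $\tau_\ell=R^{-30}16^{-\ell}$, and let $\tau_{-1}=\infty$. Define
\[
S_{i\ell}=\{j:\tau_\ell<|B_{ij}|\le\tau_{\ell-1}\},\qquad m_{i\ell}=\sum_{j\in S_{i\ell}}|B_{ij}|,\qquad t_{i\ell}=\frac1{80}\Big(\frac{m_{i\ell}}R+2^{-\ell}\Big).
\]
For each nonempty $S_{i\ell}$, let $E_{i\ell}$ be the event that $|\sum_{j\in S_{i\ell}}B_{ij}(\sigma_j-u_j)|>t_{i\ell}$. Since $\sum_\ell t_{i\ell}\le\frac3{80}<\frac1{20}$, it suffices to avoid all these events.

Assign to $E_{i\ell}$ the number $p_\ell=\frac14R^{-62}32^{-\ell}$. By the bound on the columns, each $j$ belongs to at most $R/\tau_\ell=R^{31}16^\ell$ sets of level $\ell$. So the numbers assigned to the events that involve $j$ sum to at most $R^{-31}/2$. As $1-p\ge e^{-2p}$ for $0\le p\le\frac12$, it is enough to prove that
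\begin{equation}\label{eq:lll}
\Pr(E_{i\ell})\le p_\ell\exp\big(-R^{-31}|S_{i\ell}|\big).
\end{equation}
By Hoeffding's inequality, $\Pr(E_{i\ell})\le2\exp(-t_{i\ell}^2/(2V))$, where $V=\sum_{j\in S_{i\ell}}B_{ij}^2$.

For $\ell=0$ we have $t_{i0}\ge\frac1{80}$ and $V\le10^{-6}/\ln R$. So $\Pr(E_{i0})\le2R^{-78}\le p_0/e$. This gives \eqref{eq:lll}, because $|S_{i0}|\le R^{31}$.

For $\ell\ge1$ we have $V\le16\tau_\ell m_{i\ell}$ and $\tau_\ell|S_{i\ell}|\le m_{i\ell}\le R$. Since $32\cdot80^2<2^{18}\le R^{18}$,
\[
\frac{t_{i\ell}^2}{2V}\ge R^{-18}\Big(\frac{m_{i\ell}}{R^2\tau_\ell}+\frac{4^{-\ell}}{m_{i\ell}\tau_\ell}\Big)\ge R^{-20}|S_{i\ell}|+4^\ell R^{11}.
\]
Finally, $4^\ell R^{11}\ge\ln8+62\ln R+\ell\ln32=\ln(2/p_\ell)$ for $R\ge2$, and \eqref{eq:lll} follows.
\end{proof}

\end{document}
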